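# How fast must the batch grow? A sharp threshold for the sampling error corrected policy gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sampling error corrected (SEC) policy gradient reweights each sampled action by the ratio of its true probability to its empirical frequency. The estimator is consistent, and it is known to speed up learning in experiments. In this article we ask whether the resulting algorithm converges to an optimal policy. Consider tabular softmax policies, horizon $l$, $K$ actions, and nonnegative rewards with returns at most $V$, and let $\tau$ be the sum of the step sizes so far. For regularly growing batches, we prove that the algorithm converges almost surely to the optimal value on every such problem if and only if its batch size is asymptotically at least
$$\frac{KV}{e}\,\tau\cdot\log\tau\cdot\log\log\tau\cdots\qquad(l\text{ factors involving }\tau).$$
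The order and the constant are both exact. For slower growth we determine, apart from ties and boundary cases, which deterministic policies can be the limit in a given problem. We also show that an exact value baseline can leave SEC quadratically slower than the Monte Carlo estimator.

**Keywords** Reinforcement learning · Policy gradient · Importance sampling · Stochastic approximation

## 1 Introduction

Policy gradient algorithms improve a policy using gradients estimated from sampled trajectories. In a finite batch, actions rarely occur at exactly the frequencies that the policy prescribes. Hanna, Niekum and Stone (2021) call this discrepancy *sampling error*. They correct it by importance sampling from the empirical policy of the batch to the true policy. Their *sampling error corrected* (SEC) estimator is consistent, its asymptotic variance on independent samples is at most that of the Monte Carlo estimator, and it accelerated learning in their experiments.

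These guarantees concern one estimate at a fixed policy. A learning algorithm moves the policy, and it moves it toward determinism. Actions then begin to go missing from the batch. The Monte Carlo estimator makes up for the absences of a rare action by giving it a large weight when it does appear. SEC removes this compensation. A good action can therefore lose probability because it is rare, which makes it rarer still.

Larger batches delay this effect, so it is natural to ask: *how must the batch size grow for the SEC policy gradient to reach an optimal policy?* For the Monte Carlo estimator, one trajectory per update is enough (Mei et al. 2023, 2024; Robertson et al. 2025). To our knowledge, the question has not been posed for SEC.

One might expect consistency to make any unbounded growth sufficient. We show instead that there is a hierarchy of growth rates, summarized in Table 1. Linear growth removes mistakes in the states that the final policy visits. Each further logarithmic factor removes mistakes one more deviation away. The last level is necessary and sufficient for optimality on all problems of a given horizon.

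**Table 1** Possible limits among nondegenerate deterministic policies. Here $\tau$ is the sum of the step sizes and $\lambda\ge KV/e$ is a constant.

| Batch size | Policies that are the limit with positive probability |
|---|---|
| $o(\tau)$, including any constant | All of them |
| $\lambda\tau$ | Those with no improving action in the states they visit |
| $\lambda\tau\log\tau$ | Those with no improving action within one deviation |
| $\lambda\tau\log\tau\log\log\tau$ | Those with no improving action within two deviations |
| $\lambda\tau\log\tau\cdots$ ($l$ factors) | Only optimal ones |

Section 2 defines the algorithm and computes its mean update. Section 3 gives an informal example and then the main results. Section 4 treats constant batches and baselines. Sections 5 to 8 discuss earlier work, limitations and open questions, and conclude. The longer proofs are in the appendices.

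## 2 Background

This section fixes notation, defines the algorithm, and isolates the effect of unobserved actions.

### 2.1 Notation

We consider an undiscounted episodic Markov decision process (MDP) with a finite state set and $K\ge2$ actions. The state includes the time-step, so the states form layers $0,\dots,l-1$. An episode starts at a possibly random state of layer $0$. Each action leads to a random state of the next layer or ends the episode. We discard states that no policy can reach.

**Assumption 1** Rewards are nonnegative and every return is at most $V$.

For a policy $\pi$, let $d_\pi(s)$ be the probability that an episode visits $s$. We write $v^\pi(s)$ and $q^\pi(s,a)$ for the value functions and $v(\pi)$ for the expected return. A star marks the optimal values.

Let $\log_0\tau:=\tau$ and $\log_{k+1}\tau:=\log(\log_k\tau)$. For large $\tau$ define
$$\Lambda_0(\tau):=1,\qquad \Lambda_k(\tau):=\prod_{j=0}^{k-1}\log_j\tau .$$
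Thus $\Lambda_1(\tau)=\tau$ and $\Lambda_2(\tau)=\tau\log\tau$. The derivative of $\log_k$ is $1/\Lambda_k$.

### 2.2 The sampling error corrected policy gradient

We study Algorithm 1 of Hanna et al. (2021) with a tabular softmax policy, a count-based empirical policy, and sampled returns as action-value estimates.

At iteration $i$ the policy is $\pi_i(a|s)\propto e^{\theta_i(s,a)}$, and it generates $m_i$ independent trajectories. Let $c_i(s)$ and $c_i(s,a)$ be the visit counts in this batch, and let $\hat\pi_i(a|s):=c_i(s,a)/c_i(s)$. The update is
$$\theta_{i+1}=\theta_i+\frac{\alpha_i}{m_i}\sum_{(S,A,G)}\frac{\pi_i(A|S)}{\hat\pi_i(A|S)}\,G\,\frac{\partial}{\partial\theta}\log\pi_i(A|S).\tag{1}$$
The sum runs over the state-action pairs in the batch, and $G$ is the return from that pair onward. Hanna et al. divide by the number of pairs instead of $m_i$. When episodes are padded to length $l$ with reward-free states, this only rescales $\alpha_i$.

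**Assumption 2** The sequences $\alpha_i$ and $m_i$ are deterministic, $0<\alpha_i\le\bar\alpha<\infty$, and $\tau_i:=\sum_{j<i}\alpha_j\to\infty$.

The step sizes need not be small or decreasing.

Let $\bar G_i(s,a)$ be the average return that followed $(s,a)$ in the batch, with $\bar G_i(s,a):=0$ if the pair is absent. Collecting terms in (1) gives
$$\theta_{i+1}(s,a)-\theta_i(s,a)=\alpha_i\,\pi_i(a|s)\,\zeta_i(s,a),\tag{2}$$
where
$$\zeta_i(s,a):=\frac{c_i(s)}{m_i}\Big(\bar G_i(s,a)-\sum_b\pi_i(b|s)\bar G_i(s,b)\Big).$$
The update preserves $\sum_a\theta_i(s,a)$. Adding a constant to the parameters of a state changes nothing, so we take this sum to be zero.

### 2.3 Unobserved actions

The next lemma shows that, on average, SEC multiplies each action value by the probability of observing that action.

**Lemma 1** *For a batch of $m$ trajectories from a policy $\pi$,*
$$\mathbf E\Big[\frac{c(s)}m\,\bar G(s,a)\Big]=d_\pi(s)\,\iota(s,a)\,q^\pi(s,a),$$
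*where*
$$\iota(s,a):=1-\big(1-\pi(a|s)\big)\big(1-d_\pi(s)\pi(a|s)\big)^{m-1}.\tag{3}$$

*Proof* Condition on all states and actions up to and including the layer of $s$. The conditional mean of $\bar G(s,a)$ is $q^\pi(s,a)\mathbf 1\{c(s,a)>0\}$. By symmetry, $\mathbf E[\frac{c(s)}m\mathbf 1\{c(s,a)>0\}]$ is the probability that the first trajectory visits $s$ and some trajectory contains $(s,a)$. This probability is $d_\pi(s)\iota(s,a)$. ∎

## 3 Limits of the sampling error corrected policy gradient

All of our thresholds involve one function. For $v>0$ and $0\le u\le v$, define
$$\psi(v,u):=\max_{y\ge0}\;y\,\big(u-v(1-e^{-y})\big).\tag{4}$$
The maximand has derivative $u-v+v(1-y)e^{-y}$, which is strictly decreasing on $[0,1]$ and negative for $y>1$. The maximand therefore increases up to a unique maximizer in $[0,1]$. It follows that $\psi$ is 1-Lipschitz in $u$, that $\psi(v,u)>0$ when $u>0$, and that
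$$\psi(v,u)<\psi(v,v)=v/e\qquad\text{for }u<v.\tag{5}$$

### 3.1 A two-armed example

We begin with a heuristic calculation, on which no proof depends.

Consider two arms with rewards $v>u>0$. Suppose that the better arm has a small probability $p$, so that it appears in a batch with probability about $1-e^{-mp}$. By Lemma 1,
$$\frac{d}{d\tau}\frac1p\approx2\big(u-v(1-e^{-mp})\big).$$
Let $m=\lambda\tau$. The expected count $y=mp$ of the better arm can stay constant, while $p$ tends to zero, if $\lambda=2y(u-v(1-e^{-y}))$. This equation has a solution exactly when $\lambda\le2\psi(v,u)$. For rewards $1$ and $0.9$ and unit step size, the critical batch size at iteration $i$ is about $0.56\,i$.

Now place this bandit behind an action that looks bad for as long as the bandit is unsolved. The probability of that action decays like $1/\tau$. The bandit then receives about $m/\tau$ trajectories per batch, and its effective step sizes sum to about $\log\tau$. The same calculation now requires $m$ of order $\tau\log\tau$. Each further such action contributes another iterated logarithm.

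### 3.2 Theoretical analysis

#### 3.2.1 Possible limits

Our first result concerns schedules that can be compared with each $\Lambda_k$.

**Assumption 3** (*Regular growth*) For $k=1,\dots,l$, the limit $\lambda_k:=\lim_i m_i/\Lambda_k(\tau_i)$ exists in $[0,\infty]$.

Let $\mu$ be a deterministic policy.

- A *deviation* from $\mu$ is a step that takes an action other than $\mu(s)$. Let $k_\mu(s)$ be the fewest deviations with which $s$ can be reached with positive probability.
- A pair $(s,a)$ is *improving* if $q^\mu(s,a)>v^\mu(s)$.
- The policy $\mu$ is *nondegenerate* if $v^\mu(s)>0$ and $q^\mu(s,a)\ne v^\mu(s)$ for all $s$ and all $a\ne\mu(s)$.

**Theorem 1** *Under Assumptions 1 to 3, the following hold for every initial parameter $\theta_0$ and every deterministic policy $\mu$.*

*(a) If some improving pair satisfies $\lambda_{k_\mu(s)+1}>K\psi\big(q^\mu(s,a),v^\mu(s)\big)$, then $\Pr(\pi_i\to\mu)=0$.*

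*(b) If $\mu$ is nondegenerate and every improving pair satisfies $\lambda_{k_\mu(s)+1}<K\psi\big(q^\mu(s,a),v^\mu(s)\big)$, then $\Pr(\pi_i\to\mu)>0$.*

*Proof* See Appendix 2 for (a) and Appendix 3 for (b).

In particular, if $m_i=o(\tau_i)$, every nondegenerate deterministic policy is the limit with positive probability, however low its value.

#### 3.2.2 Convergence to an optimal policy

Theorem 1 does not say that the policies converge. Our second result does. It needs neither regular growth nor the absence of ties.

Define the *depth* $k(s)$ to be $0$ if $\inf_\pi d_\pi(s)>0$. Otherwise let it be one more than the least depth of a state that can directly precede $s$. Initial states have depth $0$, so $k(s)\le l-1$. If $s$ has a suboptimal action, let $u^*(s)$ be the largest value of $q^*(s,a)$ among such actions, and put $\psi(s):=\psi(v^*(s),u^*(s))$.

**Theorem 2** *Under Assumptions 1 and 2, suppose that every state with a suboptimal action satisfies*
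$$\liminf_i\frac{m_i}{\Lambda_{k(s)+1}(\tau_i)}>K\psi(s).$$
*Then for every $\theta_0$, almost surely, $\pi_i(a|s)\to0$ whenever $q^*(s,a)<v^*(s)$, and*
$$\sum_{j<i}\alpha_j\big(v^*-v(\pi_j)\big)=O(\log\tau_i).$$

*Proof* See Appendix 2.

#### 3.2.3 Sharp thresholds

Together, the two theorems answer our question.

**Corollary 1** *Fix $l$, $K$, $V>0$ and a schedule satisfying Assumptions 2 and 3, and start from the uniform policy. Then $v(\pi_i)\to v^*$ almost surely on every MDP with these parameters if and only if*
$$\lambda_l\ge KV/e.$$
*When $\lambda_l<KV/e$, convergence fails from every initialization on a deterministic MDP with $l$ states.*

*Proof* If $\lambda_l\ge KV/e$, then $\lambda_k=\infty$ for $k<l$, and Theorem 2 applies by (5).

Otherwise choose $V>u_0>\dots>u_{l-1}>0$ with $K\psi(V,u_{l-1})>\lambda_l$, which is possible by continuity of $\psi$. Take states $s_0,\dots,s_{l-1}$ with the following actions.

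- In $s_t$, the action *exit* ends the episode with reward $u_t$.
- For $t<l-1$, the action *forward* leads to $s_{t+1}$ with reward $0$. In $s_{l-1}$ it ends the episode with reward $V$.
- Every other action ends the episode with reward $0$.

The policy $\mu$ that always exits is nondegenerate and has value $u_0<V=v^*$. Its only improving pair is *forward* in $s_{l-1}$, and $k_\mu(s_{l-1})=l-1$. Theorem 1(b) applies. ∎

When $\lambda_l=0$, the ratio $u_0/V$ in this proof can be arbitrarily small. For $l\ge2$, this case includes linear growth with any slope. On the other hand, $m_i\ge\tau_i(\log\tau_i)^2$ suffices for all horizons at once.

When no state can be avoided, we obtain the threshold for each individual problem.

**Corollary 2** *Under Assumptions 1 to 3, suppose that all states have depth $0$ and all deterministic policies are nondegenerate. Put $\lambda^*:=K\max_s\psi(s)$. If $\lambda_1>\lambda^*$, then $\pi_i$ converges almost surely to the optimal policy. If $\lambda_1<\lambda^*$, it converges with positive probability to a policy of lower value.*

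*Proof* The first claim is Theorem 2. For the second, let $s$ maximize $\psi(s)$. Define $\mu$ backward through the layers, taking the second-best action in $s$ and the greedy action everywhere else. Then $q^\mu(s,\cdot)=q^*(s,\cdot)$, and the only improving pair is the optimal action in $s$. Since $d_\mu(s)>0$, we have $k_\mu(s)=0$ and $v(\mu)<v^*$. Apply Theorem 1(b). ∎

## 4 Constant batches and baselines

Theorem 1 gives no lower bound on the probability of failure. With a constant batch size, failure can be nearly certain on a problem whose size is only logarithmic in the batch size.

**Proposition 1** *For every $m$ there is an MDP with horizon 2, two actions, $O(\log 2m)$ states and $v^*=1$ that has the following property. Run (1) from the uniform policy with batch size $m$ and constant step size $\alpha$. As $\alpha\to0$, the probability that $v(\pi_i)\le13/16$ for all large $i$ tends to one.*

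*Proof* See Appendix 4.

The experiments of Hanna et al. (2021) subtract a learned value baseline from the returns. A baseline changes the mean of the SEC update, because it is subtracted only from the observed actions. Our last result shows that an arbitrarily small underestimate of the value still permits failure, and that an exact baseline can make learning slow.

**Proposition 2** *Consider two arms with rewards $1$ and $0$, and a constant step size $\alpha$.*

*(a) Use the baseline $v(\pi_i)-\epsilon$, where $0<\epsilon\le1$, and a constant batch size $m$. If $v(\pi_0)\le\epsilon/(24m)$, then with probability at least $1-e^{-\epsilon/(4\alpha)}$ we have $v(\pi_i)\le\epsilon/(8m)$ for all $i$.*

*(b) Use the baseline $v(\pi_i)$ and start from the uniform policy. Let $N_i:=\sum_{j<i}m_j$ be the number of trajectories used. For every batch schedule, SEC satisfies*
$$\mathbf E[v^*-v(\pi_i)]\ge\tfrac12\big(1+8\alpha e^\alpha N_i\big)^{-1/2}.$$
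*The Monte Carlo estimator with the same baseline and $m_i=1$ satisfies $\mathbf E[v^*-v(\pi_i)]=O(1/N_i)$.*

*Proof* See Appendix 4.

## 5 Related work

### 5.1 Importance sampling with an estimated behavior policy

The SEC policy gradient was introduced by Hanna and Stone (2019) and developed by Hanna et al. (2021), who build on the asymptotic variance result of Henmi et al. (2007). Their finite-sample variance comparison assumes that every action is observed in every visited state. They note that unobserved actions cause bias, and they leave its analysis open. Lemma 1 computes that bias, and our theorems determine its cumulative effect on learning.

Later analyses of estimated weights, such as those of Su et al. (2023) and Zhou et al. (2025), bound the error of a single estimate. Pavse et al. (2020) apply the correction to batch value estimation. Corrado and Hanna (2023) reduce sampling error in policy gradients by changing how actions are sampled. None of these works studies the limits of the iteration (1).

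### 5.2 Convergence of softmax policy gradient

With exact gradients and an exploratory start distribution, softmax policy gradient converges to an optimal policy (Agarwal et al. 2021; Mei et al. 2020). For the unbiased Monte Carlo gradient, almost sure convergence was proved for bandits by Mei et al. (2023, 2024) and for finite-horizon MDPs by Robertson et al. (2025). That line of work uses the conservation of the sum of the parameters, and shows that actions continue to be sampled. Our Lemma 2 is a quantitative version of this idea.

Theorem 2 also allows large step sizes and a fixed start state. It goes beyond these results by allowing a bias whose cumulative size may be infinite, and Theorem 1 shows that its allowance cannot be increased in general. General results on gradient methods with errors (Bertsekas and Tsitsiklis 2000) conclude that the gradient tends to zero. That conclusion cannot distinguish the limits in Theorem 1, since the softmax gradient vanishes at every deterministic policy.

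Chung et al. (2021) and Mei et al. (2021) showed that aggressive updates, such as the on-policy natural gradient, can commit to a suboptimal action. Chung et al. connected this behavior to low baselines. Their estimators are unbiased and the failure comes from noise. For SEC it comes from the mean update, so it persists as the step size tends to zero.

### 5.3 Reinforced random processes

Our proof of Theorem 1(b) uses the Lyapunov method for stochastic approximation (Benaïm 1999). It follows a principle familiar from urn models: an attainable stable equilibrium is the limit with positive probability (Pemantle 2007). Here each state runs on its own clock, and the clocks must be determined together with the equilibria.

## 6 Discussion of limitations

Our analysis concerns tabular policies, states that include the time-step, and plain gradient steps. It does not cover the normalized gradients, trust regions or function approximation used in the experiments of Hanna et al. (2021).

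The sharp thresholds assume nonnegative rewards and no baseline. For baselines we prove only Proposition 2. Theorem 1 does not settle degenerate policies or exact equality with the threshold, although Corollary 1 does include its boundary case.

The thresholds are asymptotic, and we report no experiments. They are compatible with SEC being faster over a finite run. The deeper iterated logarithms grow too slowly to be distinguished from constants in practice.

## 7 Future work

Given $c(s)$, action $a$ is observed with probability $1-(1-\pi(a|s))^{c(s)}$. Dividing the SEC weight by this quantity removes the bias exactly, in the manner of Horvitz and Thompson (1952). Kool et al. (2020) study related gradient estimators for sampling without replacement. It would be useful to know how much of the practical benefit of SEC this correction retains.

Two further questions are the threshold for a baseline learned alongside the policy, and the savings available when the batch size may depend on the data.

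## 8 Conclusion

We determined how fast the batch must grow for the SEC policy gradient to reach an optimal policy. Consistency of the estimator is not enough, because learning makes actions rare while the batch is growing. The exact requirement at horizon $l$ is $(KV/e)\Lambda_l(\tau)$. Below it, the possible limits are described by how many deviations separate a policy from its mistakes.

## Appendix 1: Local clocks

Throughout the appendices, asymptotic statements hold almost surely. The letters $C$ and $\kappa$ denote positive finite constants that may depend on the sample path and may change from line to line. We write $x_i\asymp y_i$ if $\kappa y_i\le x_i\le Cy_i$ for large $i$. We write $\Delta x_i:=x_{i+1}-x_i$, and $\mathbf E_i$ for expectation given the first $i$ batches.

We use two standard facts. First, since the step sizes are bounded, comparison with an integral gives
$$\sum_{i_0\le j<i}\frac{\alpha_j}{\Lambda_k(\tau_j)}\sim\log_k\tau_i\tag{6}$$
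for any sufficiently large fixed $i_0$. The second is the martingale strong law (Williams 1991, Sects. 12.13–12.14).

**(M)** *Let $\xi_i$ be square-integrable martingale differences with $\mathbf E_i\xi_i^2\le C\Delta\Gamma_i$, where $\Gamma$ is nondecreasing and predictable. Then $\sum_{j<i}\xi_j$ converges on the event that $\Gamma$ is bounded, and is $o(\Gamma_i)$ on its complement.*

Fix a state $s$ and drop it from the notation. Write $d_i:=d_{\pi_i}(s)$ and $q_i(a):=q^{\pi_i}(s,a)$, and define
$$h_i:=\alpha_id_i,\qquad Z_i:=\sum_ae^{\theta_i(a)},\qquad W_i(a):=e^{-\theta_i(a)},$$
$$T_i:=\sum_{j<i}h_j,\qquad X_i:=\sum_{j<i}\frac{h_j}{Z_j}.$$
We call $T_i$ the *clock* of $s$. Because the parameters sum to zero, $Z_i\ge1$ and $X_i\le T_i$. We also have
$$\pi_i(a)W_i(a)=\frac1{Z_i},\qquad|\zeta_i(a)|\le V\frac{c_i}{m_i},\qquad\mathbf E_i\Big[\Big(\frac{c_i}{m_i}\Big)^2\Big]\le\mathbf E_i\frac{c_i}{m_i}=d_i.\tag{7}$$
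For $|x|\le\bar\alpha V$ we have $-x\le e^{-x}-1\le e^{\bar\alpha V}|x|$. Applying this to (2) gives
$$-\frac{\alpha_i\zeta_i(a)}{Z_i}\le\Delta W_i(a)\le C\,\frac{\alpha_ic_i}{m_iZ_i}.\tag{8}$$
By (7), both bounds in (8) have conditional second moment at most $C\Delta X_i$. Summing and applying (M), we obtain
$$\sum_{j<i}\frac{\alpha_j\mathbf E_j[-\zeta_j(a)]}{Z_j}-o(X_i)-C\;\le\;W_i(a)\;\le\;C(1+X_i).\tag{9}$$

**Lemma 2** *On the event $T_i\to\infty$, for every action $a$ and all large $i$,*
$$X_i\ge\kappa T_i^{1/K},\qquad|\theta_i(a)|\le C\log T_i,\qquad\sum_{j<i}h_j\pi_j(a)\ge\kappa\log T_i.$$

*Proof* By (9), every parameter is at least $-\log(C(1+X_i))$. Since the parameters sum to zero, each is at most $(K-1)\log(C(1+X_i))$. This proves the second claim and shows that $Z_i\le C(1+X_i)^{K-1}$. Hence
$$T_i=\sum_{j<i}Z_j\Delta X_j\le C(1+X_i)^K,$$
which proves the first. Finally,
$$\sum_{j<i}h_j\pi_j(a)=\sum_{j<i}\frac{\Delta X_j}{W_j(a)}\ge\kappa\sum_{j<i}\frac{\Delta X_j}{1+X_j}\ge\kappa\log(1+X_i),$$
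and the third claim follows from the first. ∎

If action $a$ leads from $s$ to $s'$ with positive probability, then $d_\pi(s')\ge\kappa\,d_\pi(s)\pi(a|s)$. By Lemma 2, the clock of $s'$ is therefore at least a constant times the logarithm of the clock of $s$. Induction on the depth gives, for large $i$,
$$T_i(s)\ge\kappa\log_{k(s)}\tau_i.\tag{10}$$
On the event $\pi_i\to\mu$, a step that follows $\mu$ loses only a constant factor, because its probability tends to one. Following a path with the fewest deviations gives
$$T_i(s)\ge\kappa\log_{k_\mu(s)}\tau_i\qquad\text{on the event }\pi_i\to\mu.\tag{11}$$

## Appendix 2: Convergence proof

Put $B_i:=\sum_{j<i}\alpha_j/\max(m_j-1,1)$. The next lemma contains the source of the constant $K\psi$.

**Lemma 3** *Fix a state, a nonempty proper subset $O$ of the actions, numbers $v>u\ge0$, and $k\ge0$ with $\liminf_i m_i/\Lambda_{k+1}(\tau_i)>K\psi(v,u)$. Put $p_i:=\sum_{a\in O}\pi_i(a)$. Consider the event on which*

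1. *$T_i\ge\kappa\log_k\tau_i$ for large $i$;*
2. *$\liminf_iq_i(a)\ge v$ for every $a\in O$;*
3. *$\limsup_i\,(1-p_i)^{-1}\sum_{b\notin O}\pi_i(b)q_i(b)\le u$.*

*On this event, $X_i\to\infty$, $B_i=o(X_i)$, and $\sum_{j<i}(1-p_j)\Delta X_j=o(X_i)$.*

*Proof* Choose a finite $\lambda$ strictly between $K\psi(v,u)$ and the limit inferior. Then choose $\epsilon>0$ such that
$$u+3\epsilon<v\qquad\text{and}\qquad\rho:=\frac{\psi(v,u)+4\epsilon}{\lambda}<\frac1K.$$
Note that $m_i\to\infty$. By (6) and condition 1,
$$B_i\le(1/\lambda+o(1))\log T_i.\tag{12}$$
Lemma 2 now gives $X_i\to\infty$ and $B_i=o(X_i)$.

Let $U_i:=\sum_{a\in O}\theta_i(a)$ and $I_i:=\sum_{j<i}h_jp_j(1-p_j)$. Summing (2) over $O$ gives
$$\Delta U_i=\alpha_i\frac{c_i}{m_i}\Big[(1-p_i)\sum_{a\in O}\pi_i(a)\bar G_i(a)-p_i\sum_{b\notin O}\pi_i(b)\bar G_i(b)\Big].$$
The bracket has absolute value at most $Vp_i(1-p_i)$. Hence $\mathbf E_i(\Delta U_i)^2\le C\Delta I_i$.

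Action values are nonnegative and $\iota_i\le1$. So Lemma 1 and conditions 2 and 3 give, for large $i$,
$$\begin{aligned}\mathbf E_i\Delta U_i&\ge h_i(1-p_i)\sum_{a\in O}\pi_i(a)\big(\iota_i(a)v-u-2\epsilon\big)\\&=\epsilon\,\Delta I_i-\alpha_i(1-p_i)\sum_{a\in O}d_i\pi_i(a)\big(u+3\epsilon-\iota_i(a)v\big).\end{aligned}$$
With $y=(m_i-1)d_i\pi_i(a)$, equation (3) gives $\iota_i(a)\ge1-e^{-y}$. By (4), each term of the last sum is therefore at most
$$\frac{\psi(v,u+3\epsilon)}{m_i-1}\le\frac{\psi(v,u)+3\epsilon}{m_i-1}.$$
We sum over the iterations and use (M) and (12). For large $i$,
$$U_i\ge\tfrac\epsilon2I_i-|O|\,\rho\log T_i-C.\tag{13}$$

This inequality has two consequences. Since $U_i\le C\log T_i$ by Lemma 2, it gives $I_i\le C\log T_i$. Since $I_i\ge0$, it also gives
$$p_iZ_i=\sum_{a\in O}e^{\theta_i(a)}\ge e^{U_i/|O|}\ge\kappa(1+T_i)^{-\rho}.$$
Therefore
$$\sum_{j<i}(1-p_j)\Delta X_j=\sum_{j<i}\frac{\Delta I_j}{p_jZ_j}\le C\,T_i^\rho\log T_i.$$
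The right side is $o(X_i)$, because $\rho<1/K$ and $X_i\ge\kappa T_i^{1/K}$. ∎

**Proof of Theorem 1(a)** Let $(s,a)$ be the given pair. Take $O=\{a\}$, $v=q^\mu(s,a)$, $u=v^\mu(s)$ and $k=k_\mu(s)$. On the event $\pi_i\to\mu$, the three conditions of Lemma 3 hold, by (11) and the continuity of $q^\pi$ in $\pi$. But $p_i\to0$ on this event, so $\sum_{j<i}(1-p_j)\Delta X_j\sim X_i$. This contradicts the lemma, so the event has probability zero. ∎

**Proof of Theorem 2** We use backward induction over the layers. Suppose that the probabilities of suboptimal actions tend to zero in all layers after that of $s$. Then $q_i(a)\to q^*(s,a)$ for every $a$.

If all actions are optimal in $s$, there is nothing to prove. Otherwise let $O$ be the set of optimal actions, $v=v^*(s)$ and $u=u^*(s)$. By (10), Lemma 3 applies with $k=k(s)$.

Fix $b\notin O$ and $0<\epsilon<(v-u)/2$. For large $i$, Lemma 1 gives
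$$\begin{aligned}\mathbf E_i[-\zeta_i(b)]&\ge d_i\Big(v\sum_{a\in O}\pi_i(a)\iota_i(a)-u-2\epsilon\Big)\\&\ge d_i(v-u-2\epsilon)-v\,d_i(1-p_i)-\frac{Kv}{m_i-1}.\end{aligned}$$
The second line uses $d_i\pi_i(a)(1-\iota_i(a))\le ye^{-y}/(m_i-1)\le1/(m_i-1)$, with $y$ as above. Substituting in (9) and using Lemma 3,
$$W_i(b)\ge(v-u-2\epsilon)X_i-o(X_i).$$
Hence $\pi_i(b)\le1/W_i(b)\to0$, which completes the induction.

Since $\Delta X_j$ is bounded, we also obtain
$$\sum_{j<i}h_j\pi_j(b)=\sum_{j<i}\frac{\Delta X_j}{W_j(b)}=O(\log X_i)=O(\log\tau_i).$$
The last claim of the theorem follows from the identity
$$v^*-v(\pi)=\sum_{s,b}d_\pi(s)\pi(b|s)\big(v^*(s)-q^*(s,b)\big).\qquad∎$$

## Appendix 3: Convergence to a prescribed policy

We prove Theorem 1(b). We construct a modified process in which certain actions are occasionally hidden from the batch. We show that it converges to $\mu$ and that the hiding eventually stops. The original process can then reproduce its behavior with positive probability.

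### Appendix 3.1: A deterministic lemma

The following is a standard fact of stochastic approximation (see Benaïm 1999). We include a proof of the form that we need.

**Lemma 4** *Let $F$ be continuously differentiable, let $f=-\nabla F$ have finitely many zeros, and let $M$ be positive definite. Suppose that a bounded sequence satisfies*
$$\Delta z_i=\sigma_i\big(Mf(z_i)+o(1)\big)+\xi_i,$$
*where $\sigma_i\ge0$, $\sigma_i\to0$, $\sum_i\sigma_i=\infty$, and $\sum_i\xi_i$ converges. Then $z_i$ converges to a zero of $f$.*

*Proof* Replacing $z_i$ by $z_i+\sum_{j\ge i}\xi_j$, we may assume that $\xi_i=0$. Then $\Delta z_i=O(\sigma_i)$ and
$$\Delta F(z_i)=-\sigma_i\big(f(z_i)^\top Mf(z_i)+o(1)\big).$$
Let $\beta$ be any number other than the values of $F$ at the zeros of $f$. For large $i$, the sequence $F(z_i)$ cannot increase while it is near $\beta$. Its increments tend to zero, so it crosses $\beta$ upward only finitely often. Hence $F(z_i)$ converges.

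Suppose that a limit point of $z_i$ is not a zero of $f$. Take a ball around it on which $f^\top Mf\ge\kappa$. The sequence cannot stay in this ball forever, since $\sum_i\sigma_i=\infty$. It therefore travels infinitely often from near the center to the outside. Each trip lowers $F$ by a fixed amount, which is a contradiction.

So all limit points are zeros of $f$. There are finitely many zeros and $\Delta z_i\to0$, so the sequence converges. ∎

### Appendix 3.2: The modified process

For each improving pair, let $y^\circ(s,a)>0$ be the maximizer in the definition of $\psi(q^\mu(s,a),v^\mu(s))$, and put $\iota^\circ(s,a):=1-e^{-y^\circ(s,a)}$. For every other pair with $a\ne\mu(s)$, put $\iota^\circ(s,a):=1$. Nondegeneracy gives
$$v^\mu(s)-\iota^\circ(s,a)\,q^\mu(s,a)>0\qquad\text{for all }a\ne\mu(s).\tag{14}$$
For an improving pair, the left side is $\psi/y^\circ$.

Fix a small $\delta>0$. At iteration $i$ we construct a sampling policy $\tilde\pi_i$ from $\pi_i$, one layer at a time. To *hide* an action is to transfer its probability to $\mu(s)$. When we reach $s$, its visit probability $d_{\tilde\pi_i}(s)$ has been determined by the earlier layers. We then apply one of two rules.

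- If $\pi_i(\mu(s)|s)<1-\delta$, hide every $a\ne\mu(s)$. We call this step *forced*.
- Otherwise, compute $\iota_i(s,a)$ from (3) using $\pi_i(a|s)$ and $d_{\tilde\pi_i}(s)$. Independently keep each $a\neq\mu(s)$ with probability $\min\{1,\iota^\circ(s,a)/\iota_i(s,a)\}$, and hide it otherwise.

The batch is drawn from $\tilde\pi_i$. The parameters are updated by (2), which still uses $\pi_i$.

When studying a state $s$, we now put $d_i:=d_{\tilde\pi_i}(s)$, and we let $\mathbf E_i$ also condition on the hiding decisions of iteration $i$ in earlier layers. Then (7) remains valid, and so do (8), (9) and Lemma 2, whose proofs use nothing else about the law of the batch. Write $a_0:=\mu(s)$, $u:=v^\mu(s)$ and $q_a:=q^\mu(s,a)$.

### Appendix 3.3: Proof of Theorem 1(b)

**Step 1: a uniform drift.** We claim that, for sufficiently small $\delta$, there is $\gamma>0$ such that
$$\mathbf E_i[-\zeta_i(a)]\ge\gamma\,d_i\qquad\text{for all }i\text{ and all }a\ne a_0.\tag{15}$$
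In every state, $\tilde\pi_i$ follows $\mu$ with probability at least $1-\delta$. Hence $|q^{\tilde\pi_i}-q^\mu|\le l\delta V$. We apply Lemma 1 to $\tilde\pi_i$ and average over the remaining hiding decisions.

At an unforced step, this gives
$$\mathbf E_i[-\zeta_i(a)]\ge d_i\Big[(1-\delta)^2(u-l\delta V)-\iota^\circ(a)(q_a+l\delta V)\Big].$$
By (14), the bracket is positive for small $\delta$.

At a forced step, it gives $\mathbf E_i[-\zeta_i(a)]\ge d_i\,\pi_i(a_0)(u-l\delta V)$. Forced steps cannot decrease $\pi_i(a_0)$. Unforced steps start with $\pi_i(a_0)\ge1-\delta$ and move each parameter by at most $\bar\alpha V$. So $\pi_i(a_0)$ is bounded away from zero, and (15) follows.

**Step 2: convergence to $\mu$.** Suppose that the clock of $s$ diverges. By Lemma 2, $X_i\to\infty$. By (9) and (15), $W_i(a)\asymp X_i$ for every $a\ne a_0$. Since the parameters sum to zero,
$$Z_i\sim e^{\theta_i(a_0)}=\prod_{a\ne a_0}W_i(a)\asymp X_i^{K-1}.$$
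Therefore $T_i=\sum_{j<i}Z_j\Delta X_j\asymp X_i^K$, and
$$\pi_i(a)=\frac1{W_i(a)Z_i}\asymp\frac1{T_i}\qquad(a\ne a_0).\tag{16}$$

In particular, only finitely many steps at $s$ are forced. Afterward, each $a\ne a_0$ is kept with conditional probability at least $\iota^\circ(a)>0$, and $a_0$ is never hidden. Lemma 2 gives $\sum_ih_i\pi_i(a)=\infty$ for every action, so (M) gives $\sum_ih_i\tilde\pi_i(a)=\infty$. The clocks of all successors of $s$ thus diverge.

The clocks of the initial states diverge. By induction over the layers, (16) holds in every state and $\pi_i\to\mu$. It follows that $q^{\tilde\pi_i}\to q^\mu$, uniformly over the hiding decisions.

**Step 3: the hiding stops.** We prove the following three statements for each state $s$, by forward induction over the layers. Let $k=k_\mu(s)$.

(i) $d_i\Lambda_k(\tau_i)$ has a positive finite limit.

(ii) For every $a\ne a_0$, $w_i(a):=T_i\pi_i(a)$ has a positive finite limit.

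(iii) For large $i$, the probability of hiding any action at $s$ is zero.

By (6), statement (i) implies
$$d_i/T_i\sim1/\Lambda_{k+1}(\tau_i).\tag{17}$$

Statement (i) is immediate for initial states. For a later state, consider a predecessor $s'$ with $k_\mu(s')=k'$. By the induction hypothesis, the probability of visiting $s'$ and taking $\mu(s')$ is asymptotic to a positive multiple of $1/\Lambda_{k'}(\tau_i)$. By (ii), (iii) and (17) at $s'$, the corresponding probability for any other action is asymptotic to a positive multiple of $1/\Lambda_{k'+1}(\tau_i)$. Summing over the pairs that lead to $s$ gives (i), since $k$ is the least index that occurs.

We turn to (ii). Put $\lambda:=\lambda_{k+1}\in[0,\infty]$. By (17), $m_id_i/T_i\to\lambda$. By (16), $w_i(a)$ eventually stays in a compact subset of $(0,\infty)$. Hence (3) gives
$$\iota_i(a)=1-e^{-\lambda w_i(a)}+o(1),\tag{18}$$
where $e^{-\infty}=0$. Define
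$$\sigma_i:=\frac{h_i}{T_i},\qquad g_a(w):=w\Big(u-q_a\min\{1-e^{-\lambda w},\,\iota^\circ(a)\}\Big).$$
Then $\sigma_i\to0$ and $\sum_i\sigma_i=\infty$. Lemma 1, Step 2 and (18) give
$$\mathbf E_i\Delta\theta_i(a)=-\sigma_i\big(g_a(w_i(a))+o(1)\big).$$
By (7) and (16), the conditional variance of $\Delta\theta_i(a)$ is $O(h_i/T_i^2)$, which is summable.

For $a\ne a_0$, let $z_i(a):=\theta_i(a)-\theta_i(a_0)+\log T_i$. Then $z_i(a)=\log w_i(a)+o(1)$, so $z_i$ is bounded. We have
$$-\Delta\theta_i(a_0)=\sum_{b\ne a_0}\Delta\theta_i(b),\qquad\Delta\log T_i=\sigma_i(1+o(1)).$$
Let $M:=\mathrm{Id}+\mathbf 1\mathbf 1^\top$ in dimension $K-1$, so that $M\mathbf 1=K\mathbf 1$. Combining these relations gives
$$\Delta z_i=\sigma_i\big(Mf(z_i)+o(1)\big)+\xi_i,\qquad f_a(z):=\frac1K-g_a\big(e^{z(a)}\big),$$
where $\sum_i\xi_i$ converges by (M).

Each $f_a$ is continuous and depends only on $z(a)$, so $f$ is a gradient. To apply Lemma 4, it remains to check that each equation $g_a(w)=1/K$ has finitely many roots.

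- Suppose that $q_a<u$. Then $g_a$ is linear with positive slope, or it is analytic and tends to infinity. There are finitely many roots.
- Suppose that $q_a>u$. Then $\lambda<K\psi(q_a,u)$ by hypothesis. If $\lambda=0$, then $g_a(w)=uw$. If $\lambda>0$, then $g_a$ is strictly increasing on $[0,y^\circ/\lambda]$ by the choice of $y^\circ$, and beyond that point by (14). Moreover,
$$g_a(y^\circ/\lambda)=\psi(q_a,u)/\lambda>1/K.$$
In both cases there is a unique root, and it satisfies $\lambda w<y^\circ$.

Lemma 4 now proves (ii). For an improving action, (18) shows that $\iota_i(a)$ converges to a limit strictly below $\iota^\circ(a)$. The other actions are hidden only at forced steps. This proves (iii).

**Step 4: return to the original process.** Call iteration $i$ *free* if, in every state, $\pi_i(\mu(s)|s)\ge1-\delta$ and $\iota_i(s,a)\le\iota^\circ(s,a)$ for all $a\ne\mu(s)$, with $\iota_i$ computed from $\pi_i$. Whether an iteration is free depends only on $i$ and $\theta_i$. At a free iteration, the two processes have the same transition law.

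By Steps 2 and 3, for some $n$ the modified process gives positive probability to the event
$$\Omega_n:=\{\pi_i\to\mu\text{, and every iteration }i\ge n\text{ is free}\}.$$
The first $n$ batches have finitely many possible values. Fix one value that occurs together with $\Omega_n$ with positive probability. Softmax policies have full support, so this value also has positive probability in the original process. Given these batches, the two processes can be coupled to agree until the first iteration that is not free. They therefore assign the same conditional probability to $\Omega_n$. Hence $\Pr(\pi_i\to\mu)>0$ in the original process. ∎

## Appendix 4: Proofs for constant batches and baselines

Consider an initial state that is visited in every episode and has two actions, with probabilities $p$ and $1-p$. By (2), the difference $z$ of their parameters satisfies
$$\Delta z=2\alpha p(1-p)\,\xi,\tag{19}$$
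where $\xi$ is the corresponding difference of the two values of $\bar G$. With a baseline, $\bar G$ is the average return minus the baseline for an observed action, and zero for an unobserved action.

**Lemma 5** *Suppose that $|\xi|\le2$ in (19), and that $\mathbf E_i\xi\ge\gamma>0$ whenever $z_i\ge z^\circ$. From any stopping time at which $z\ge z^\circ+1$, the probability that $z$ ever falls below $z^\circ$ is at most $e^{-\gamma/(2\alpha)}$.*

*Proof* Put $\beta:=\gamma/(2\alpha)$ and $x:=2\alpha\beta p(1-p)$. Then $x\le\gamma/4\le1/2$. While $z\ge z^\circ$,
$$\mathbf E_ie^{-x\xi}\le1-x\gamma+4x^2\le1.$$
So $e^{-\beta z}$, stopped when $z<z^\circ$, is a nonnegative supermartingale. The maximal inequality gives the claim. ∎

**Proof of Proposition 1** Let $J:=\lceil16(\log(4m)+2)\rceil$. In the initial state, *exit* ends the episode with reward $3/4$, and *forward* leads uniformly to one of $J$ states. In each of these states, the two actions pay $1$ and $0$.

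Let $p$ be the probability of *forward*, and let $z$ be the parameter difference in favor of *exit*. Let $z^{(1)},\dots,z^{(J)}$ be the parameter differences in favor of the rewarding actions. All of these differences start at zero. By Lemma 1, the mean update defines a smooth differential equation in which
$$\dot z=2p(1-p)\big(\tfrac34\iota_{\rm exit}-q\,\iota_{\rm forward}\big),\qquad0\le\dot z^{(j)}\le\frac p{2J}.$$
Here $q$ is the current value of *forward*.

While $z\ge0$ and every $z^{(j)}\le1/2$, we have $q\le5/8$ and $\iota_{\rm exit}\ge\max\{1/2,\iota_{\rm forward}\}$. Hence $\dot z\ge p/16$, and so $z^{(j)}\le8z/J$. The solution therefore reaches $z=J/16\ge\log(4m)+2$ in finite time.

The noise in each update is $O(\alpha)$. By Doob's and Gronwall's inequalities, the iterates converge in probability to this solution, uniformly on bounded intervals of $\tau$, as $\alpha\to0$. They thus reach $z\ge\log(4m)+1$ with probability tending to one.

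Whenever $z\ge\log(4m)$, we have $p\le1/(4m)$, so $\iota_{\rm forward}\le1/4$ and $\iota_{\rm exit}\ge3/4$. Thus $\mathbf E_i\xi\ge5/16$, whatever the value of $q$. By Lemma 5, $z$ stays at least $\log(4m)$ forever, with probability tending to one. In that case $v(\pi_i)\le3/4+p/4\le13/16$. ∎

**Proof of Proposition 2(a)** Let $p=v(\pi)$ be the probability of the better arm, and let $z$ be the parameter difference in favor of the worse arm. Then
$$\xi=(\epsilon-p)\,\mathbf 1\{\text{worse arm observed}\}-(1-p+\epsilon)\,\mathbf 1\{\text{better arm observed}\},$$
so $|\xi|\le2$. For $p\le\epsilon/(8m)$,
$$\mathbf E_i\xi\ge(1-p)(\epsilon-p)-2mp\ge\epsilon/2.$$
Put $z^\circ:=\log(8m/\epsilon-1)$. The initial condition gives $z_0\ge z^\circ+\log3$, and Lemma 5 applies. ∎

**Proof of Proposition 2(b)** Now let $p=v^*-v(\pi)$ be the probability of the worse arm, and let $z$ favor the better arm. Thus $p=1/(1+e^z)$ and $z_0=0$.

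For SEC,
$$\xi=p\,\mathbf 1\{\text{better arm observed}\}+(1-p)\,\mathbf 1\{\text{worse arm observed}\}.$$
Hence $0\le\Delta z_i\le\alpha/2$, and
$$\mathbf E_i\Delta z_i\le2\alpha(1+m_i)p_i^2\le4\alpha m_ie^{-2z_i}.$$
Since $e^{2\Delta z_i}-1\le2e^\alpha\Delta z_i$, we obtain $\mathbf Ee^{2z_i}\le1+8\alpha e^\alpha N_i$. The lower bound follows from $p_i\ge e^{-z_i}/2$ and Jensen's inequality.

For the Monte Carlo estimator with one trajectory, $z$ increases by $2\alpha p^2$ when the better arm is drawn. When the worse arm is drawn, which has probability $p$, it increases by $2\alpha(1-p)^2\ge\alpha/2$. In the latter case $p$ is multiplied by at most $2/(1+e^{\alpha/2})=:1-\beta$. Therefore
$$\mathbf Ep_{i+1}\le\mathbf Ep_i-\beta\,\mathbf Ep_i^2\le\mathbf Ep_i-\beta(\mathbf Ep_i)^2.$$
This gives $\mathbf Ep_i\le1/(\beta i)$, and here $N_i=i$. ∎
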